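# Generic Noise Identifies Monotone Causal Models for Grouped Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that orient causal relations among groups of variables usually prescribe how the noise enters, most often additively. We show that, for groups with at least two members, monotonicity in the noise can replace such prescriptions. We study smooth acyclic models with full support in which each variable is an arbitrary function of the parent groups and a strictly increasing function of its own noise coordinate. Noise may be dependent within a group. Groups of size one are restricted to location-scale equations.

We give a condition on the noise densities alone and prove that it is generic. If it holds and the noise is independent across groups, then for *every* choice of mechanisms one observational distribution determines the graph and all counterfactuals. Neither faithfulness nor nonlinearity is needed. Among such models, the distribution also determines the groups. If the noise is dependent across groups and its joint densities satisfy the condition, no unconfounded model of the class on these groups fits. For other noise densities that are not constant on any open set, such as Gaussian ones, we identify the graph of an unconfounded model for almost every polynomial perturbation of its mechanisms.

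## 1 Introduction

Conditional independence determines a causal graph only up to Markov equivalence [Spirtes et al., 2000]. To orient the remaining edges from observational data, one restricts the structural equations. Established choices are linear equations with non-Gaussian noise [Shimizu et al., 2006], additive noise [Hoyer et al., 2008, Peters et al., 2014], post-nonlinear equations [Zhang and Hyvärinen, 2009] and location-scale noise [Immer et al., 2023]. For scalar variables some such restriction is unavoidable, because conditional quantile functions produce a model with independent noise in every order [Hyvärinen and Pajunen, 1999]. General mechanisms can be handled with richer data, such as auxiliary environments [Montagna and Locatello, 2026] or exchangeable samples [Guo et al., 2023].

In many applications the causal units are groups of measurements, for example brain regions, climate fields or stations of a production line [Wahl et al., 2024]. Several approaches work with such groups directly. Janzing et al. [2010] and Entner and Hoyer [2012] treat linear models. Morioka and Hyvärinen [2024] use a known grouping to recover latent variables that interact through pairwise potentials. Closest in spirit to our work, Wahl et al. [2023] orient the edge between two groups by checking how conditioning on one group changes the conditional independences inside the other. Their criterion rests on graphical conditions and gives no orientation when these independences do not change.

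Göbler, Windisch and Drton [2025] introduce the group additive noise model (GANM) and extend the RESIT algorithm of Peters et al. [2014] to it. Their identifiability theorem assumes that the mechanisms and distributions do not solve a certain tensor differential equation. They leave the analysis of this equation and the role of the group sizes open. They also name nonlinearity and the absence of hidden confounding among the limitations of their work.

We show that group size changes the nature of the problem. Suppose each variable is increasing in its own noise coordinate. The causes of a group can then change its conditional margins in any way, but they cannot change its conditional copula. In the copula literature this constancy is known as the simplifying assumption [Derumigny and Fermanian, 2017]. It says nothing about a scalar variable. For two or more variables it is strong enough to identify the graph.

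Our contributions concern smooth acyclic models of this kind with full support, with location-scale equations for groups of size one.

- We state a generic condition on the noise under which every causally sufficient model is identifiable, whatever its mechanisms. Competing models may have any smooth positive noise densities. The condition plays the role that non-Gaussianity plays for linear models.
- Under the same condition, the groups of a causally sufficient model can be recovered. When the condition holds for the joint noise of confounded groups, the confounding is always detectable.
- For any noise densities that are not constant on an open set, we show that almost every polynomial perturbation of a causally sufficient model is identifiable.
- In both identifiable settings, a version of RESIT based on conditional ranks finds a causal order consistently, provided all groups have size at least two and conditional distribution functions are smooth.

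Section 2 defines the model and states the identifiability results. Section 3 treats estimation, and Section 4 concludes. The appendices contain all proofs.

## 2 Methodology

### 2.1 Prerequisites

Let $[p]=\{1,\dots,p\}$. We observe $\mathbf X=(X_1,\dots,X_D)$ with distribution $P_{\mathbf X}$. The coordinates are partitioned into groups $I_1,\dots,I_p$ of sizes $d_1,\dots,d_p$. We write $\mathbf X_g=(X_k)_{k\in I_g}$. For a set $H$ of groups, $I_H=\bigcup_{g\in H}I_g$ and $\mathbf X_H=(\mathbf X_g)_{g\in H}$. For a set $B\subseteq[D]$ of coordinates, $X_B$ and $X_{-B}$ collect the coordinates inside and outside $B$.

In a directed acyclic graph (DAG) on $[p]$, the parents of $g$ form the set $pa(g)$. A *sink* is a node without children. A set of nodes is *ancestral* if it contains the parents of its members. Throughout, *smooth* means $C^\infty$, and $\partial_k$ is the derivative in $x_k$.

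### 2.2 Causal models for grouped data

**Definition 1.** A *mechanism* for a set $B$ of coordinates, with input $w$, is a smooth map
$$f(w,u)=\big(f_k(w,u_k)\big)_{k\in B}$$
such that each $f_k(w,\cdot)$ maps $\mathbb R$ onto $\mathbb R$ with positive derivative. If $|B|=1$, we also require $f(w,u)=a(w)+c(w)u$.

**Definition 2.** A *group monotone noise model* (GMNM) consists of a DAG $\mathcal G_0$ on $[p]$, a partition of $[p]$ into *districts*, and equations
$$\mathbf X_g=f_g(\mathbf X_{pa(g)},\mathbf N_g),\qquad g\in[p].$$
Each $f_g$ is a mechanism that is non-constant in each parent group. The noise vectors $\mathbf N_H$ of the districts $H$ are jointly independent and have smooth positive densities $e^{\nu_H}$. The model is *causally sufficient* if every district is a single group.

Every causally minimal GANM with smooth functions and densities is a causally sufficient GMNM. For $d_g\ge2$, the class also contains coordinatewise post-nonlinear and heteroscedastic equations, and it lets the parents alter skewness, tails and the number of modes. A district with several groups represents hidden confounding among them.

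Our condition on the noise uses the transcendence degree of a list of real numbers. This is the largest number of its entries that are algebraically independent over $\mathbb Q$.

**Condition 1.** A smooth positive density $e^\nu$ on $\mathbb R^d$ is *$K$-rich* if, for every $m\le K$ and all distinct $u_1,\dots,u_m\in\mathbb R^d$, the $2dm$ coordinates of
$$u_1,\dots,u_m,\ \nabla\nu(u_1),\dots,\nabla\nu(u_m)$$
have transcendence degree at least $dm$. A GMNM is *rich* if each $e^{\nu_H}$ is $K$-rich for $K=(2D+2)^{12}$.

*Remark.* By moving $m$ points one expects to be able to satisfy $dm$ algebraic equations between the points and their scores. Condition 1 says that one cannot satisfy more. It is a finite, first-order variant of the Schanuel-type conditions used for generic functions in o-minimal geometry [Le Gal, 2010]. It involves neither the graph nor the mechanisms.

**Proposition 1.** *Let $d,K\ge1$, and let $\varphi$ be the standard normal density on $\mathbb R^d$.*

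*(a) Let $q_0\ge0$ be smooth and integrable, and let $\Lambda=\{0,\dots,2K-1\}^d$. For Lebesgue-almost every $\theta\in(0,\infty)^\Lambda$, the density proportional to $q_0(u)+\sum_{c\in\Lambda}\theta_c\varphi(u-c)$ is $K$-rich.*

*(b) The densities that are $K$-rich for all $K$ contain a dense $G_\delta$ subset of the smooth positive densities. The topology is that of $L^1$ convergence together with locally uniform convergence of all derivatives.*

*(c) The density proportional to $\exp\big(-\|u\|^{2K}+\sum_{1\le|\alpha|<2K}\theta_\alpha u^\alpha\big)$ is $K$-rich whenever the $\theta_\alpha$ are algebraically independent. One may take $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, with square roots of distinct primes in the exponents.*

Thus an arbitrarily small random contamination makes any smooth noise density $K$-rich. With $q_0=0$, part (a) covers almost all Gaussian mixtures on a large enough lattice. We can now state the main result.

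**Theorem 2.1.** *Let $P_{\mathbf X}$ be generated by a rich GMNM.*

*(i) Suppose the model is causally sufficient. Then every causally sufficient GMNM on the same groups that generates $P_{\mathbf X}$, rich or not, has the graph $\mathcal G_0$. Its mechanisms $\tilde f$ and noise $\tilde{\mathbf N}$ satisfy*
$$\tilde f_k(w,\phi_k(u))=f_k(w,u),\qquad \tilde{\mathbf N}\overset{d}{=}(\phi_k(N_k))_{k\in[D]}$$
*for increasing bijections $\phi_k$ of $\mathbb R$. In particular, the two models have the same interventional and counterfactual distributions.*

*(ii) Suppose the model is not causally sufficient. Then no causally sufficient GMNM on the same groups generates $P_{\mathbf X}$.*

*(iii) Two rich, causally sufficient GMNMs that generate $P_{\mathbf X}$ have the same partition of $[D]$ into groups.*

The order of the quantifiers is the point of the theorem. Once the noise is rich, there are no exceptional mechanisms. They may be linear, constant on open sets, or tuned to the noise so that paths cancel.

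*Remark.* The three structural assumptions cannot simply be dropped. Without a condition on the noise, linear Gaussian models are reversible. Without the restriction on groups of size one, every pair of scalar variables with smooth positive conditional densities and smooth conditional distribution functions is reversible. If a variable could depend on all noise coordinates of its group, the transformation of Rosenblatt [1952] would fit every order under the same kind of regularity.

Theorem 2.1 follows from a description of the sinks in terms of $P_{\mathbf X}$. Let $L$ denote the log-density of $\mathbf X$.

**Definition 3.** A nonempty set $B\subseteq[D]$ is *detachable* if $X_B=\tilde f(X_{-B},M)$ for some mechanism $\tilde f$ and some $M$ independent of $X_{-B}$. It is *linked* if, for all distinct $i,l\in B$, the derivative $\partial_i\partial_lL$ is nonzero on a dense set.

**Theorem 2.2.** *Let $P_{\mathbf X}$ be generated by a rich GMNM.*

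*(a) A group is detachable if and only if it is a sink and forms a district by itself.*

*(b) If the model is causally sufficient, the sink groups are exactly the inclusion-minimal sets that are linked and detachable.*

The proof starts from the continuity equation satisfied by a detachable set. Xi et al. [2025] use the scalar form of this equation for bivariate causal discovery. If a detachable group had a child, the equation would tie the score of the child's noise to unknown functions, each built from functions that omit a variable. On a grid with $r^q$ points, these functions contribute only $O(r^{q-1})$ numbers, while the equation imposes $r^q$ constraints. Comparisons of this type go back to Hilbert's thirteenth problem [Hilbert, 1902]. Richness then forces the true noise to be a function of the noise of the reversed equation. A global argument shows that this contradicts monotonicity.

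Gaussian densities are not $K$-rich for large $K$. The next result covers them by placing the genericity on the mechanisms.

**Theorem 2.3.** *Fix a causally sufficient GMNM in which no noise density is constant on a nonempty open set. Replace each $f_g(w,u)$ by $f_g(w,u+R_g(w))$, where $R_g$ is a vector of polynomials of degree at most $2(D+5)^2$. For Lebesgue-almost every choice of their coefficients, the following hold.*

*(a) The result is a GMNM with graph $\mathcal G_0$, and in the marginal model on any ancestral set the detachable groups are exactly the sinks.*

*(b) The conclusion of Theorem 2.1(i) holds.*

Applied to a GANM, this perturbation yields another GANM. Hence generic additive models keep their direction even against non-additive competitors.

## 3 Grouped RESIT with Conditional Ranks

In this section the model is causally sufficient and $d_g\ge2$ for all $g$. For a set $A$ of groups and $k\notin I_A$, let $F_{k|A}$ be the conditional distribution function of $X_k$ given $\mathbf X_A$. We assume that these functions are smooth, with positive derivative in $x_k$. This holds, for example, if the density of $\mathbf X$ is a Schwartz function. In place of regression residuals we use the conditional ranks
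$$\mathbf U_{g|A}=\big(F_{k|A}(X_k\mid\mathbf X_A)\big)_{k\in I_g}.$$

### 3.1 Learning a causal order

Split an i.i.d. sample into two halves of size $n$. On the first half, estimate $F_{k|A}(\cdot\mid w)$ by the empirical distribution function of $X_k$ among the $\kappa_n$ nearest neighbors of $w$, where $\kappa_n\to\infty$ and $\kappa_n/n\to0$. If $A$ is empty, use all $n$ points. Evaluate the estimated ranks $\hat{\mathbf U}_{g|A}$ on the second half.

Starting from $A=[p]$, repeat the following steps until one group remains.

1. For each $g\in A$, compute the empirical Hilbert–Schmidt independence criterion (HSIC) between $\hat{\mathbf U}_{g|A\setminus\{g\}}$ and $\mathbf X_{A\setminus\{g\}}$, with fixed Gaussian kernels [Gretton et al., 2005].
2. Place a minimizer last among the groups in $A$, and remove it from $A$.

### 3.2 Model selection

Let $A$ now be the set of predecessors of $g$ in the learned order. For $j\in A$, put
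$$\Delta_{j,g}=\mathbb E\,\big\|\mathbf U_{g|A}-\mathbf U_{g|A\setminus\{j\}}\big\|_1 .$$
Keep the edge $j\to g$ if the corresponding average of estimated ranks exceeds a threshold $\tau$.

**Proposition 2.** *In the setting of this section, suppose the model is rich or satisfies the conclusion of Theorem 2.3(a). With probability tending to one, the learned order is a causal order of $\mathcal G_0$. If $\tau>0$ is smaller than every positive value of $\Delta_{j,g}$ over all causal orders, then the learned graph equals $\mathcal G_0$ with probability tending to one.*

## 4 Conclusions

For groups with at least two members, additive noise is not needed to identify a causal graph. In smooth models that are monotone in each noise coordinate, generic noise densities suffice for all mechanisms at once. The same condition identifies the groups and exposes confounding between them. Dependence within a group, which the GANM merely permits, is thus a source of causal information.

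Several limitations remain. We assume acyclicity, smoothness and full support. We detect confounding but do not identify effects in its presence. The constant in Condition 1 is large, and we do not know whether small families, such as Gaussian mixtures with two components, already suffice. Proposition 2 gives no rate, and we have not studied the procedure empirically.

## A Proofs of Identifiability

Number the groups along a causal order. For $k\in I_g$, let $T_k(x)$ be the solution $u$ of $f_k(\mathbf x_{pa(g)},u)=x_k$, so that $N_k=T_k(\mathbf X)$. The function $T_k$ is smooth, satisfies $\partial_kT_k>0$, and depends only on $x_k$ and the parent groups. We write $\mathbf T_g=(T_k)_{k\in I_g}$ and $\mathbf T_H=(T_k)_{k\in I_H}$. For $j\ne g$, the map $\mathbf T_g$ depends on $\mathbf x_j$ exactly when $j\in pa(g)$. With $\lambda_k=\log\partial_kT_k$, a triangular change of variables gives
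$$L=\sum_H\ell_H,\qquad \ell_H=\nu_H(\mathbf T_H)+\sum_{k\in I_H}\lambda_k. \tag{1}$$

A *box* is a product of nonempty open intervals. We use two elementary facts. First, if $\mathbf T_H$ does not depend on a variable on a box, then neither does $\ell_H$. Second, given finitely many continuous maps, every box contains a box on which each map is either nowhere zero or identically zero.

### A.1 A counting lemma

For $V\subseteq[D]$, a *$V$-slice* of a box is obtained by fixing all coordinates outside $V$. A function on the slice *omits* a variable if it does not depend on it. We call a function *thin* if it is a sum of at most $D+1$ products of two factors, where each factor omits some variable in $V$. In particular, a function that omits a variable in $V$ is thin.

**Lemma A.1.** *In a rich GMNM, let $H$ be a district with last group $g$. Let $V$ be a set of two, three or four coordinates, at least $\min(2,d_g)$ of which belong to $I_g$. Let $E=\sum_{a\in[D]}e_a\partial_a$ be a smooth vector field. Suppose that on some $V$-slice*

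1. *the vector $\partial_a\mathbf T_H$ is nowhere zero for each $a\in V$, and*
2. *all $e_a$ and $E\ell_H$ are integer polynomials in a common list of at most $3D+2$ thin functions.*

*Then $E\mathbf T_H=0$ on the slice.*

*Proof.* We first check that $T_k$, $\partial_aT_k$ and $\partial_a\lambda_k$ are thin for all $k\in I_H$ and $a\in[D]$.

- If $k$ lies in a group before $g$, they omit all variables in $I_g$.
- If $k\in I_g$ and $d_g\ge2$, they omit all variables in $I_g\setminus\{k\}$, and one of these is in $V$.
- If $I_g=\{k\}$, they are affine in $x_k$ with coefficients that omit $x_k$. The function $x_k$ omits the other variables in $V$.

Adding these at most $2D^2+D$ functions gives a list of at most $2(D+1)^2$ thin functions. They are built from at most $C=4(D+1)^3$ factors. By (1),
$$\nabla\nu_H(\mathbf T_H)\cdot E\mathbf T_H=E\ell_H-\sum_{k\in I_H}E\lambda_k. \tag{2}$$
The entries of $\mathbf T_H$, the entries of $E\mathbf T_H$ and the right-hand side of (2) are integer polynomials in the factors.

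Suppose the claim fails. Shrink the slice so that $E\mathbf T_H$ is nowhere zero. Put $q=|V|$ and $r=(2D+2)^3>C$. For each $a\in V$, choose values $t_{a,1},\dots,t_{a,r}$ in the corresponding side of the slice. They define grid points $z_\alpha=(t_{a,\alpha_a})_{a\in V}$ for $\alpha\in[r]^V$.

The values can be chosen so that the $r^q$ points $u_\alpha=\mathbf T_H(z_\alpha)$ are distinct. Indeed, if $\alpha_a\ne\beta_a$, then $u_\alpha-u_\beta$ has a nonzero derivative in $t_{a,\alpha_a}$ by assumption 1. The choices with $u_\alpha=u_\beta$ therefore form a closed nowhere dense set, and finitely many such sets do not cover all choices.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the values of the factors on the grid. Each factor omits a variable and so takes at most $r^{q-1}$ values. Hence $\mathbb F$ has transcendence degree at most $Cr^{q-1}$. It contains the coordinates of all $u_\alpha$.

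Put $d=|I_H|$. By (2), each vector $\nabla\nu_H(u_\alpha)\in\mathbb R^d$ satisfies an affine equation over $\mathbb F$ with nonzero linear part. Adjoining this vector raises the transcendence degree by at most $d-1$. The points $u_\alpha$ and their scores thus have transcendence degree at most
$$Cr^{q-1}+(d-1)r^q<dr^q .$$
Since $r^q\le(2D+2)^{12}$, this contradicts Condition 1. $\square$

**Lemma A.2.** *In a rich GMNM, every group is linked.*

*Proof.* Let $i\ne l$ lie in $I_j$, and suppose that $\partial_i\partial_lL=0$ on a box. Shrink the box so that, for every district $H$, each of $\partial_i\mathbf T_H$ and $\partial_l\mathbf T_H$ is nowhere zero or identically zero. If one of them vanishes, then $\partial_i\partial_l\ell_H=0$. Discard all such districts. The district of $j$ remains.

Let $g$ be the last group in any remaining district, and let $H$ be its district. Let $\xi$ be the sum of the terms $\ell_{H'}$ of the other remaining districts. Then $\xi$ omits all variables in $I_g$, and $\gamma=\partial_i(\ell_H+\xi)$ omits $x_l$ on the box.

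If $g=j$, take $V=\{i,l\}$. Otherwise, add $\min(2,d_g)$ coordinates of $I_g$ to this set. Since $\partial_i\ell_H=\gamma-\partial_i\xi$, Lemma A.1 applies with $E=\partial_i$. It gives $\partial_i\mathbf T_H=0$, a contradiction. $\square$

### A.2 Proof of Theorem 2.2

We first derive an equation that holds for a detachable set $B$ in any GMNM. Write $M=S(\mathbf X)$, where $S_i(x_i,x_{-B})$ inverts $\tilde f_i$. The density of $(M,X_{-B})$ is smooth and positive. By independence it is a product of two smooth positive factors. Hence
$$L=\eta(x_{-B})+\mu(S)+\sum_{i\in B}\log\partial_iS_i \tag{3}$$
for smooth functions $\eta$ and $\mu$. For a coordinate $y\notin B$, define
$$b_i=-\frac{\partial_yS_i}{\partial_iS_i},\qquad E_y=\partial_y+\sum_{i\in B}b_i\partial_i .$$
Among the variables in $B$, the function $b_i$ depends only on $x_i$. If $|B|=1$, it is affine in $x_i$. We have $E_yS_i=0$. Differentiating this identity in $x_i$ gives $E_y\log\partial_iS_i=-\partial_ib_i$. Applying $E_y$ to (3) yields the continuity equation
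$$E_yL=\partial_y\eta-\sum_{i\in B}\partial_ib_i .$$

Call a district $H'$ *touched* if $\mathbf T_{H'}$ depends on $x_B$. Every district that contains a coordinate of $B$ is touched. Let $g$ be the last group in any touched district, and let $H$ be its district. Write
$$L=\xi+\ell_H+\zeta,$$
where $\xi$ collects the other touched districts and $\zeta$ the untouched ones. Then $\xi$ does not depend on $\mathbf x_g$, and $\zeta$ does not depend on $x_B$. For every $y\notin B$ with $\partial_y\xi\equiv0$, we obtain
$$E_y\ell_H=\partial_y(\eta-\zeta)-\sum_{s\in B}\big(b_s\,\partial_s\xi+\partial_sb_s\big). \tag{4}$$

**Lemma A.3.** *If the model is rich and $B$ is linked and detachable, then $I_g\subseteq B$ and $g$ is a sink.*

*Proof.* It suffices to show $I_g\subseteq B$, because a child of $g$ would then be a later group in a touched district. Suppose that $J=I_g\setminus B$ is nonempty. Equation (4) holds for each $y\in J$. Since $H$ is touched, the open set
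$$O=\{x\in\mathbb R^D:\partial_i\mathbf T_H(x)\ne0\text{ for some }i\in B\}$$
is nonempty.

*Step 1: $E_y\mathbf T_H=0$ on $O$ for each $y\in J$.* By continuity, it is enough to find a zero in every box contained in $O$. Shrink the box so that, for each $i\in B$, the vector $\partial_i\mathbf T_H$ is nowhere zero or identically zero. In the first case call $i$ *active*. At least one coordinate is active.

Let $V_0\subseteq I_g$ consist of $y$ and, if $d_g\ge2$, one further coordinate. We apply Lemma A.1 to $E_y$, with $V$ made up of $V_0$ and one or two active coordinates. Assumption 1 then holds. By (4), assumption 2 holds if the at most $3D+1$ functions
$$\partial_y(\eta-\zeta),\qquad \partial_s\xi,\qquad b_s,\qquad \partial_sb_s\qquad(s\in B)$$
are thin. The first omits the active coordinates, and $\partial_s\xi$ omits $x_y$. It remains to treat $b_s$ and $\partial_sb_s$.

Suppose there are two active coordinates $i\neq l$, and take $V=V_0\cup\{i,l\}$. Each $b_s$ and $\partial_sb_s$ omits $x_i$ or $x_l$, so all are thin.

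Now suppose that $i$ is the only active coordinate, and take $V=V_0\cup\{i\}$. For $s\ne i$, the functions $b_s$ and $\partial_sb_s$ omit $x_i$. If $B=\{i\}$, then $b_i$ is affine in $x_i$, so $b_i$ and $\partial_ib_i$ are thin.

Otherwise, choose $l\in B\setminus\{i\}$. As $B$ is linked, we can shrink the box so that $\omega=\partial_i\partial_lL$ is nowhere zero. On the box, $\ell_H$ omits all variables in $B\setminus\{i\}$. Hence $\omega=\partial_i\partial_l\xi$, which forces $i\notin I_g$. Since every coordinate in $B\cap I_g$ is active, $V_0$ is disjoint from $B$.

The left-hand side of (4) equals $\partial_y\ell_H+b_i\partial_i\ell_H$ and omits $x_l$. Applying $\partial_i\partial_l$ to (4) therefore gives
$$\partial_i(\omega b_i)=-\omega\,\partial_lb_l-\sum_{s\in B\setminus\{i\}}b_s\,\partial_s\omega .$$
On a $V$-slice, $\omega$ and all $\partial_s\omega$ are functions of $x_i$ alone. The functions $\partial_lb_l$ and $b_s$, $s\ne i$, are functions of $x_{V_0}$ alone. Integration in $x_i$ from a fixed value $t_0$ gives
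$$b_i=\frac1\omega\Big[(\omega b_i)\big|_{x_i=t_0}-\partial_lb_l\int_{t_0}^{x_i}\omega-\sum_{s\in B\setminus\{i\}}b_s\int_{t_0}^{x_i}\partial_s\omega\Big].$$
This is a sum of $|B|+1$ products of a function of $x_i$ and a function of $x_{V_0}$. So $b_i$ and $\partial_ib_i$ are thin, and Lemma A.1 applies in all cases.

*Step 2: $E_y\mathbf T_H=0$ on $\mathbb R^D$ for each $y\in J$.* Outside $O$ we have $E_y\mathbf T_H=\partial_y\mathbf T_H\ne0$. By Step 1, $O$ is therefore exactly the zero set of $E_y\mathbf T_H$. It is closed, open and nonempty, so $O=\mathbb R^D$.

In the global coordinates $(S,x_{-B})$, the field $E_y$ is the partial derivative in $x_y$. It follows that
$$\mathbf T_H(x)=\Psi\big(S(x),x_{-(B\cup J)}\big) \tag{5}$$
for some smooth map $\Psi$.

*Step 3: equation (5) is impossible.* Fix the coordinates of the untouched districts at arbitrary values. The remaining coordinates include $B$ and $I_H$. By (1), $e^{L-\zeta}$ is a probability density in them. It is the law $Q$ obtained by solving the equations of the touched districts with their original noise distribution. All statements below refer to $Q$.

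Let $Z$ collect the remaining coordinates outside $I_g$, and let $W$ be the part of $Z$ outside $B$. Since $\zeta$ does not depend on $x_B$, equation (3) shows that $S(\mathbf X)$ is independent of $(X_J,W)$. By (5), $\mathbf N_H$ is independent of $X_J$ given $W$. Put $Y=(W,\mathbf N_{H\setminus\{g\}})$ and fix $y\in J$. Then
$$N_y\perp\!\!\!\perp X_y\mid Y. \tag{6}$$

All groups in $Z$ precede $g$. Hence $Z$ is a function of the noise vectors of these groups, and $Y$ is a function of $Z$. Districts have independent noise, so $N_y$ is independent of $Z$ given $\mathbf N_{H\setminus\{g\}}$. Consequently, given $Y$, the variable $N_y$ is independent of $Z$ and has a density.

Write $X_y=f_y(Z,N_y)$, suppressing the fixed coordinates. For almost every value of $Y$, the function $h(t)=\mathbb E[\arctan f_y(Z,t)\mid Y]$ is strictly increasing. Therefore
$$\operatorname{Cov}(\arctan X_y,\arctan N_y\mid Y)=\operatorname{Cov}\big(h(N_y),\arctan N_y\mid Y\big)>0 .$$
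This contradicts (6). $\square$

*Proof of Theorem 2.2.* (a) If $j$ is a sink and a district, then $\mathbf N_j$ is independent of the other groups. So $I_j$ is detachable.

Conversely, let $B=I_j$ be detachable. It is linked by Lemma A.2. By Lemma A.3, $g=j$. Thus $j$ is a sink and the last group of its district $H$. No other district is touched, so $\xi=0$.

Suppose there is a coordinate $y\in I_H\setminus I_j$. Then (4) holds for $y$. Let $V$ consist of $y$ and $\min(2,d_j)$ coordinates of $I_j$. Assumption 1 of Lemma A.1 holds because $V\subseteq I_H$. The function $\partial_y(\eta-\zeta)$ omits the variables in $I_j$. Each $b_s$ and $\partial_sb_s$ omits a variable in $V$ if $d_j\ge2$, and is affine in $x_s$ if $d_j=1$. All these functions are thin, so $E_y\mathbf T_H=0$. But $T_y$ does not depend on $\mathbf x_j$, which gives $E_yT_y=\partial_yT_y>0$. Hence $H=\{j\}$.

(b) Each sink group is linked by Lemma A.2 and detachable by (a). By Lemma A.3, each linked and detachable set contains a sink group. As groups are disjoint, the minimal such sets are the sink groups. $\square$

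### A.3 Proof of Theorem 2.1

Suppose that a causally sufficient GMNM on the same groups also generates $P_{\mathbf X}$. We show by induction on $p$ that the rich model is causally sufficient and that the conclusion of (i) holds. This proves both (i) and (ii).

Let $j$ be a sink of the second model. Then $I_j$ is detachable. By Theorem 2.2(a), $j$ is a sink and a district of the rich model.

The mechanism of $j$ is now identified by the usual quantile argument [Matzkin, 2003, Nasr-Esfahany et al., 2023]. For $k\in I_j$, let $G_k$ and $\tilde G_k$ be the distribution functions of $N_k$ and $\tilde N_k$. They are continuous and strictly increasing. Both $G_k(T_k)$ and $\tilde G_k(\tilde T_k)$ are continuous versions of the conditional distribution function of $X_k$ given the other groups. They agree everywhere, since the density of $\mathbf X$ is positive. Hence
$$\tilde T_k=\phi_k\circ T_k,\qquad \phi_k=\tilde G_k^{-1}\circ G_k .$$
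So $\mathbf T_j$ and $\tilde{\mathbf T}_j$ depend on the same groups, and $j$ has the same parents in both models.

Deleting $j$ leaves two GMNMs for the marginal distribution of the other groups, and the first is still rich. By induction, the graphs agree and $\tilde T_k=\phi_k\circ T_k$ for all $k$. Inverting these identities gives the relation between the mechanisms. Evaluating them at $\mathbf X$ gives the relation between the noise distributions.

For (iii), note that Definition 3 refers only to $P_{\mathbf X}$. By Theorem 2.2(b), the two models have the same sink groups. Delete one of them and use induction on $D$. $\square$

## B Proofs of Genericity

We use the following interpolation fact. At $m$ distinct points $v_1,\dots,v_m$, a polynomial of degree at most $2m-1$ can take arbitrary values and gradients. To see this, multiply $\prod_{\beta\ne\alpha}\|v-v_\beta\|^2$ by a suitable affine function and sum over $\alpha$.

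### B.1 Proof of Proposition 1

(a) A point of $\mathbb R^{2dm}$ with transcendence degree below $dm$ lies in a real algebraic set that is defined over $\mathbb Q$ and has dimension below $dm$. There are countably many such sets. Each is a finite union of smooth manifolds of dimension below $dm$ [Bochnak et al., 1998, Sections 2.8 and 2.9]. Write their points as $(u_\alpha,\sigma_\alpha)_{\alpha\le m}$, and restrict each manifold to the open part where the $u_\alpha$ are distinct. This gives a countable family of manifolds $\mathcal Z$. A density $e^\nu$ is $K$-rich if no tuple $(u_\alpha,\nabla\nu(u_\alpha))_{\alpha\le m}$ with $m\le K$ lies in one of them.

Fix such a $\mathcal Z$ with $m\le K$, and let $q_\theta$ be the unnormalized density in (a). We have
$$q_\theta(u)=q_0(u)+\varphi(u)\sum_{c\in\Lambda}\theta_c\,e^{-\|c\|^2/2}\,e^{c\cdot u}.$$
The sum is a polynomial in the exponentials of the coordinates of $u$. By interpolation, the affine map $\theta\mapsto(q_\theta(u_\alpha),\nabla q_\theta(u_\alpha))_{\alpha\le m}$ on $\mathbb R^\Lambda$ is onto. Therefore
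$$\big((u_\alpha,\sigma_\alpha)_\alpha,\theta\big)\longmapsto\big(\nabla q_\theta(u_\alpha)-\sigma_\alpha q_\theta(u_\alpha)\big)_{\alpha\le m}$$
is a submersion from $\mathcal Z\times\mathbb R^\Lambda$ to $\mathbb R^{dm}$. Its zero set is a manifold of dimension $\dim\mathcal Z+|\Lambda|-dm<|\Lambda|$. The projection of this set to $\mathbb R^\Lambda$ is a null set. The countable union of these projections contains every $\theta$ for which richness fails.

(b) The smooth positive densities form a $G_\delta$ subset of the Fréchet space $L^1\cap C^\infty$, and hence a Baire space. Cover each $\mathcal Z$ by countably many compact subsets. For each of these, the densities with a tuple $(u_\alpha,\nabla\nu(u_\alpha))_\alpha$ in it form a closed set. This set has empty interior, by (a) with $\theta\to0$. Baire's theorem gives the claim.

(c) Let $t$ be the number of coefficients. Fix $m\le K$ distinct points, and let $\mathbb F$ be the field generated by these points and their scores. By interpolation, $\theta$ satisfies $dm$ linearly independent affine equations over $\mathbb F$. Hence
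$$t\le\operatorname{trdeg}_{\mathbb Q}\mathbb F(\theta)\le\operatorname{trdeg}_{\mathbb Q}\mathbb F+t-dm,$$
which is Condition 1. The listed numbers are algebraically independent by the Lindemann–Weierstrass theorem. $\square$

### B.2 Proof of Theorem 2.3

Let $\theta$ collect all coefficients. The perturbed model has $\mathbf T_g=\mathbf T_g^0-R_g$, where $\mathbf T^0_g$ belongs to the original model. The functions $\lambda_k$ are unchanged. For $j\in pa(g)$, the values of $\theta$ for which $\mathbf T_g$ does not depend on $\mathbf x_j$ lie in a proper affine subspace. Outside these subspaces the model is a GMNM with graph $\mathcal G_0$.

Fix an ancestral set and work in its marginal model. Its sinks are detachable. Let $j$ be a group with a child, and suppose that $B=I_j$ is detachable for some $\theta$. In the notation of Section A.2, $g$ is the last child of $j$ and $H=\{g\}$. Equation (4) holds for each $y\in I_g$.

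For some $y\in I_g$, the vector $b=(b_s)_{s\in B}$ is not identically zero. Otherwise, (4) would show that no $\partial_y\ell_H$ with $y\in I_g$ depends on $x_B$. The conditional densities $e^{\ell_H}$ of $\mathbf X_g$ at different values of $x_B$ would then be proportional, and hence equal. So $G_k(T_k)$ would not depend on $x_B$ for any $k\in I_g$, although $j\in pa(g)$.

Fix such a $y$. The map $\mathbf T_g$ is open, and $\nabla\nu_H$ is nonzero on a dense open set. Hence there is a box on which both $b$ and $\nabla\nu_H(\mathbf T_g)$ are nowhere zero. Put $r=D+5$ and choose a set $\Gamma$ of rational points in this box as follows.

- If $d_j\ge2$, take an $r\times r$ grid in two coordinates of $B$, with all other coordinates fixed.
- If $d_j=1$, take $r$ points that differ only in the coordinate in $B$.

The values of $b_s$, $\partial_sb_s$ and $\partial_y(\eta-\zeta)$ on $\Gamma$ are linear functions of a vector $\tau$ with fewer than $|\Gamma|$ entries. In the first case, $4r+2D+1<r^2$ entries suffice, because $b_s$ depends on only one variable in $B$. In the second case, three entries suffice, because $b$ is affine.

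On $\Gamma$, equation (4) reads
$$\nabla\nu_H(\mathbf T^0_g-R_g)\cdot\Big(E_y\mathbf T_g^0-\sum_{s\in B}b_s\partial_sR_g\Big)+\sum_{k\in I_g}E_y\lambda_k+\sum_{s\in B}\big(b_s\partial_s\xi+\partial_sb_s\big)-\partial_y(\eta-\zeta)=0 .$$
Regard this as a smooth system $\Phi(\tau,\theta)=0$ of $|\Gamma|$ equations. Consider the open set of pairs $(\tau,\theta)$ for which $b$ and $\nabla\nu_H(\mathbf T_g^0-R_g)$ are nonzero at every point of $\Gamma$.

By interpolation, we can change the derivatives of $R_g$ on $\Gamma$ arbitrarily while keeping its values there. The function $\xi$ does not involve $R_g$. So $\Phi$ is a submersion on this open set. Its zero set has dimension $\dim\tau+\dim\theta-|\Gamma|<\dim\theta$ and projects to a null set of coefficients.

There are countably many choices of the ancestral set, $j$, $y$ and $\Gamma$. This proves (a). The induction in Section A.3 uses richness only to conclude that a detachable group is a sink and a district. It therefore gives (b). $\square$

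## C Proof of Consistency

*Proof of Proposition 2.* Stone [1977] shows that nearest-neighbor regression with $\kappa_n\to\infty$ and $\kappa_n/n\to0$ is consistent in mean for every distribution with a bounded response. For each fixed $t$, this gives
$$\mathbb E\big|\hat F_{k|A}(t\mid\mathbf X_A)-F_{k|A}(t\mid\mathbf X_A)\big|\to0,$$
where $\mathbf X$ is independent of the first half of the sample.

Both functions are monotone in $t$. For a finite grid of thresholds, the supremum error in $t$ is therefore at most the largest error on the grid plus the largest conditional probability of one of the resulting intervals. By continuity and dominated convergence, the mean of the second term can be made arbitrarily small. Hence
$$\mathbb E\,\big\|\hat{\mathbf U}_{g|A}-\mathbf U_{g|A}\big\|_1\to0 \tag{7}$$
for each of the finitely many pairs $(g,A)$.

Gaussian kernels are bounded and Lipschitz. Replacing true ranks by estimated ranks thus changes the empirical HSIC by at most a constant times the average rank error. By (7), every empirical HSIC converges in probability to its population value. That value is zero exactly under independence [Gretton et al., 2005, Fukumizu et al., 2007].

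Let $A$ be ancestral and $g\in A$. If $g$ is a sink in $A$, then $\mathbf U_{g|A\setminus\{g\}}=(G_k(N_k))_{k\in I_g}$ is independent of $\mathbf X_{A\setminus\{g\}}$. Conversely, suppose this independence holds. Composing each $F_{k|A\setminus\{g\}}$ with the standard normal quantile function gives the inverse of a mechanism. So $I_g$ is detachable in the marginal model on $A$, and $g$ is a sink by Theorem 2.2(a) or Theorem 2.3(a).

With probability tending to one, every minimizer in every ancestral set is therefore a sink. Removing a sink leaves an ancestral set, so the learned order is a causal order.

Finally, let $A$ be the set of predecessors of $g$ in a causal order. Then $\mathbf U_{g|A}=(G_k(T_k(\mathbf X)))_{k\in I_g}$. If $j\notin pa(g)$, removing $j$ from $A$ does not change this vector, and $\Delta_{j,g}=0$. If $\Delta_{j,g}=0$, then by continuity $\mathbf T_g$ does not depend on $\mathbf x_j$, so $j\notin pa(g)$. By (7) and the law of large numbers, the estimated averages converge in probability to $\Delta_{j,g}$. Thresholding at $\tau$ therefore recovers $\mathcal G_0$ with probability tending to one. $\square$
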